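# Blurry Samples Suffice: The Exact Price of Generative Coordination in Federated Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can train on samples drawn from its clients' generators instead of averaging their models. Existing guarantees assume that these samples resemble the data, which the blurry outputs of a small variational autoencoder (VAE) need not do. We show that it is enough for each client to have optimized its VAE objective. Let $\beta$ be the KL weight and $d$ the number of pixels. For arbitrary distributions of bounded images, any number of clients, and any family of nonlinear decoders, one round of communication matches centralized masked pretraining up to a risk arbitrarily close to $\beta+O(1/d)$ per nat of the centralized representation. No server can improve the coefficient of $\beta$. We also show that real and synthetic images are close in total variation after Gaussian corruption, up to a sharp signal-to-noise threshold of order $\beta^{-1/2}$ in high dimension. Below this threshold, every network transfers from synthetic to real data. Finally, plain retraining on synthetic data can lose order $\sqrt\beta$, and doubling its code length is sufficient and essentially necessary to remove this loss.

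## 1 Introduction

Federated self-supervised learning trains a shared representation on unlabeled data that stay with their owners. Masked image modeling is a standard objective for this purpose (He et al., 2022). When client distributions differ, however, averaging locally trained parameters (McMahan et al., 2017) need not produce a good model of the pooled data.

FedMAGE (Anonymous, 2027) proposes a generative remedy. Each client trains a small VAE that reconstructs an image from its visible part, and the server continues masked training on samples from these VAEs. The accompanying theory treats linear models on one family of distributions and compares lower bounds on a representability score. Its result for the server *assumes* that the synthetic data have the correct second moments. Other analyses of federated generation require the synthetic distribution to be close to the real one in KL divergence or Wasserstein distance.

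These conditions leave the success of small generators unexplained. A VAE with a short latent code discards most of the detail in an image, so its samples can be far from the data in both senses. What a client does control is how well it optimizes its objective. This leads to the following question:

*If clients only optimize a VAE objective, how close can training on their samples come to centralized masked pretraining?*

We answer it with matching upper and lower bounds. The main idea is that a model which behaves differently on real and synthetic data can be turned into an improvement of some client's VAE. Once no such improvement remains, the samples are adequate for training, however blurry they are.

Our contributions are as follows.

- We prove a one-round guarantee for nonlinear masked autoencoders that does not depend on heterogeneity, the number of clients, or the generators' reconstruction error. Its leading constant is optimal among all server procedures (Theorems 3.2 and 5.1).
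- We prove that every network, however it is trained, transfers from noisy synthetic images to noisy real images. We also determine the order of the noise this requires (Theorems 3.3 and 5.1).
- We show that plain masked retraining can be quadratically worse in $\beta$, and that the gap closes when the code length doubles (Theorem 5.2).

## 2 Related Work

### 2.1 Federated Learning with Generated Data

Wang et al. (2022) and Chen et al. (2026) study heterogeneous self-supervised learning in the linear setting that FedMAGE adopts. Heinbaugh et al. (2023) share VAE decoders for one-shot classification. Moleri et al. (2026) bound the excess risk of training on generated data by the KL error of the local generators, and Zheng et al. (2026) bound it by a Wasserstein distance. Those bounds are informative when the generators are accurate. We know of no earlier comparison with centralized masked pretraining that follows from optimization of the VAE objective alone.

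### 2.2 Summaries, Regularity, and Aggregation

The closest results concern clustering and PCA. Feldman et al. (2013) and Barger & Feldman (2016) show that a sufficiently fine clustering can replace the data in $K$-means. Relative accuracy $\alpha$ takes $K^{O(1/\alpha^2)}$ centroids, or a code of $O(\alpha^{-2}\log K)$ nats. For rank-$k$ approximation, $O(k/\alpha)$ principal components suffice (Feldman et al., 2013). We obtain a $1/\alpha$ dependence for arbitrary decoders under masking, with additive error and by averaging two codes. Coresets that select raw data points (Prabhu et al., 2026) are a different kind of summary, and we do not compare with them in bits.

The principle that a predictor which cannot be improved must fool a class of tests is due to work on regularity and multicalibration (Trevisan et al., 2009; Błasiok et al., 2024). Low-information decompositions with small conditional covariance appear in Eldan (2020). Our server objective is a form of Q-aggregation (Dai et al., 2012), and the benefit of averaging two predictors goes back to Audibert (2007). Roy et al. (2018) average sampled codes in vector-quantized autoencoders. We handle the mask by a localized PAC-Bayes argument (Catoni, 2007).

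## 3 Theoretical Analysis of Generative Coordination

### 3.1 Problem Setup

**Data and Masks.** Images lie in $\mathcal X=[-1,1]^d$. Inner products and norms are per pixel: $\langle x,y\rangle=\frac1d\sum_jx_jy_j$. Client $i\in[N]$ has an arbitrary distribution $\mathcal D_i$ on $\mathcal X$, possibly an empirical one, and $\mathcal D=\frac1N\sum_i\mathcal D_i$.

Each pixel is independently hidden ($m_j=0$) with probability $p\in(0,1)$ and visible ($m_j=1$) with probability $q=1-p$. An encoder sees only $v=(m,m\odot X)$. The losses on the two parts are

$$\ell^{\rm mask}(x,y)=\frac1{pd}\sum_j(1-m_j)(x_j-y_j)^2,\qquad \ell^{\rm vis}(x,y)=\frac1{qd}\sum_jm_j(x_j-y_j)^2 .$$

**Client Generators.** A generator consists of a posterior $Q_i(\cdot\mid v)$, a prior $\Pi_i$, and a decoder $G_i$ with values in $\mathcal X$. Its latent space is any standard Borel space. With $X\sim\mathcal D_i$, $Z\sim Q_i(\cdot\mid v)$ and $Y=G_i(Z)$, its objective is

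$$J_i=\mathbb E\|X-Y\|^2+\beta\,\mathbb E\,{\rm KL}\big(Q_i(\cdot\mid v)\,\|\,\Pi_i\big),\qquad 0<\beta\le1. \tag{1}$$

This is the generative loss of FedMAGE, normalized per pixel and without the restriction to Gaussian laws. The client uploads $(\Pi_i,G_i)$. Let $\widetilde{\mathcal D}_i$ be the law of $G_i(z)$ for $z\sim\Pi_i$, and let $\widetilde{\mathcal D}=\frac1N\sum_i\widetilde{\mathcal D}_i$.

We measure optimization error through two kinds of move.

- A *branch* appends a latent $U\sim Q'(\cdot\mid v,Z)$ with prior $\Pi'(\cdot\mid Z)$, adds a square-integrable correction $H(Z,U)$ to $Y$, and clips the result to $\mathcal X$. It increases the KL term by its *cost* $\kappa=\mathbb E\,{\rm KL}(Q'\|\Pi')$.
- A *tilt* multiplies $\Pi_i$ by $e^{\varphi(G_i(z))}$ for a bounded $\varphi$ and renormalizes.

**Definition 3.1. (Stability).** A generator with $J_i<\infty$ is *$\varepsilon$-stable* if no branch lowers $J_i$ by more than $\varepsilon^2$ and no tilt lowers it by more than $\beta\varepsilon^2$.

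Every minimizer of (1) is $0$-stable. Section 4.1 shows that, for any data, a bounded number of moves reaches $\varepsilon$-stability.

**Global Models.** A masked autoencoder $\mathsf M$ has a finite latent set, an encoder $Q(\cdot\mid v)$, a prior $\pi$ of full support, and a decoder $g$ with values in $\mathcal X$. Its risk and rate on the *real* pooled data are

$$\mathcal R(\mathsf M)=\mathbb E_{\mathcal D}\,\ell^{\rm mask}(X,g(U)),\qquad \mathcal I(\mathsf M)=\mathbb E_{\mathcal D}\,{\rm KL}\big(Q(\cdot\mid v)\|\pi\big),\qquad U\sim Q(\cdot\mid v).$$

Fix any family $\Theta$ of pairs $\theta=(g,\pi)$, such as all networks of a given architecture on quantized latents. A *$\Theta$-model* combines some $\theta\in\Theta$ with an arbitrary encoder. The centralized optimum at KL weight $\lambda$ is

$${\rm OPT}(\lambda)=\inf_{\Theta\text{-models }\mathsf M}\{\mathcal R(\mathsf M)+\lambda\,\mathcal I(\mathsf M)\}.$$

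Throughout, we write

$$p_*=\min(p,q),\qquad c=\frac{2}{p_*^2d},\qquad \tau=\beta+30c .$$

### 3.2 One Round Matches Centralized Pretraining

The server of Section 4.2 selects a single $\hat\theta\in\Theta$ by minimizing a loss on $\widetilde{\mathcal D}$, up to an optimization error $\eta$. Its model $\widehat{\mathsf M}$ draws one or more codes and averages their decodings. The rate $\mathcal I(\widehat{\mathsf M})$ counts all of these codes.

**Theorem 3.2. (The Price of Generative Coordination).** *Let $N$, the client distributions, and $\Theta$ be arbitrary, and let every generator be $\varepsilon$-stable.*

1. *For every $\lambda\ge0$, the server obtains a model that uses at most two codes and satisfies*
$$\mathcal R(\widehat{\mathsf M})+\lambda\,\mathcal I(\widehat{\mathsf M})\le{\rm OPT}(\lambda+2\tau)+14\varepsilon+\eta .$$
2. *If $\lambda=\tau/k$ for an integer $k\ge1$, the same bound holds with ${\rm OPT}(\lambda+\tau)$, using $k+1$ codes. In particular, for every $\Theta$-model $\mathsf M$,*
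$$\mathcal R(\widehat{\mathsf M})\le\mathcal R(\mathsf M)+\Big(1+\frac1k\Big)\tau\,\mathcal I(\mathsf M)+14\varepsilon+\eta. \tag{2}$$

**Proof Sketch.** Up to a model-independent term, real and synthetic losses differ by the correlation between the residual $X-Y$ and the model's output. Suppose the model's code carries $\kappa$ nats beyond the generator's latent, and its output has conditional variance $V$. Using that code as a branch bounds the loss difference by about $2\sqrt{\beta\kappa V}$. On synthetic data the model saves those $\kappa$ nats, and averaging independent codes recovers a fraction of $V$. By the arithmetic–geometric mean inequality, these two savings cover the difference. The same argument absorbs the randomness of the mask. The full proof is in Appendix A.2.

Thus federation costs a shift of the KL weight. To compete with representations of $b\ge1$ nats to accuracy $\alpha$ in high dimension, clients can take $\beta\asymp\alpha/b$. Their latents then need only $O(b/\alpha)$ nats, whatever $d$ is. The server returns one decoder from $\Theta$, so its size does not grow with $N$.

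Reconstruction quality does not enter the bound. For example, let client $i$ hold a template $y_i\in[-\frac12,\frac12]^d$ plus independent $\pm\frac12$ pixel noise. If $\beta\ge1/(2d)$, an optimal generator outputs only $y_i$ (Lemma A.6). Its KL error is infinite and its Wasserstein error is $1/2$, yet (2) applies with $\varepsilon=0$.

### 3.3 Every Network Transfers under Input Noise

Theorem 3.2 prescribes the encoder. We next allow an arbitrary network, with no bottleneck, and instead corrupt its input. Let $\xi_\gamma$ have independent $\mathcal N(0,d/\gamma)$ pixels, so that $\langle\xi_\gamma,h\rangle\sim\mathcal N(0,\|h\|^2/\gamma)$. For a distribution $P$, let $P^\gamma$ be the law of $X+\xi_\gamma$ with $X\sim P$. For a measurable network $\Phi$ with outputs in $\mathcal X$, define

$$\mathcal R^\gamma_P(\Phi)=\mathbb E_P\,\ell^{\rm mask}\big(X,\Phi(m,m\odot(X+\xi_\gamma))\big).$$

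**Theorem 3.3. (Noise Hides the Blur).** *Let every generator be $\varepsilon$-stable, let $\gamma\ge1$, and put $\delta(\gamma)=\sqrt{\gamma\tau/q}+3\varepsilon$.*

1. *$W_1(\mathcal D^\gamma,\widetilde{\mathcal D}^\gamma)\le\delta(\gamma)$ and ${\rm TV}(\mathcal D^\gamma,\widetilde{\mathcal D}^\gamma)\le\sqrt\gamma\,\delta(\gamma)$.*
2. *With $C_0=\mathbb E_{\mathcal D}\|X\|^2-\mathbb E_{\widetilde{\mathcal D}}\|X\|^2$, every $\Phi$ satisfies*
$$\big|\mathcal R^\gamma_{\mathcal D}(\Phi)-\mathcal R^\gamma_{\widetilde{\mathcal D}}(\Phi)-C_0\big|\le\frac{16}{q}\sqrt\gamma\,\delta(\gamma).$$

**Proof Sketch.** Interpolate between the synthetic and real images. If a test separates their noisy versions, its gradient correlates with the residual somewhere along the path. The noisy interpolant is a Gaussian latent of cost $O(\gamma)$, so this gradient defines a branch that lowers (1).

The constant $C_0$ does not depend on $\Phi$. For small $\varepsilon$ and $\gamma\ll\tau^{-1/2}$, any progress an optimizer makes on the synthetic risk is therefore progress on the real risk. The noise costs a $K$-code model only $O(\sqrt{(1/\gamma+1/d)\log 2K})$ at a fixed mask ratio (Lemma A.4). So the range $\log K\ll\gamma\ll\tau^{-1/2}$ hides the generator's errors and preserves the structure such a model uses.

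Second-moment consistency, a version of which FedMAGE assumes, also follows from optimization.

**Corollary 3.4. (Consistency Is Automatic).** *If every generator is $0$-stable, then for every $h$ with $\|h\|=1$,*
$$0\le\mathbb E_{\mathcal D}\langle X,h\rangle^2-\mathbb E_{\widetilde{\mathcal D}}\langle X,h\rangle^2\le\frac\beta2+\frac p{qd}.$$

## 4 The One-Round Procedure

### 4.1 Local Generator Training

A client can reach stability for any $\varepsilon>0$ as follows. It starts from the generator that outputs $0$, for which $J_i\le1$. It then applies any move that violates Definition 3.1, until none remains. Each move lowers $J_i\ge0$ by more than $\beta\varepsilon^2$. The process therefore stops within $1/(\beta\varepsilon^2)$ moves, with a KL term of at most $1/\beta$. Neither bound depends on $d$ or on the size of the dataset.

The client need not search all moves. The proof of Theorem 3.2 uses only moves built from the decoders in $\Theta$ and the program (3) below. For a given network, the proof of Theorem 3.3 uses only moves built from its Gaussian-smoothed loss and the gradient of that loss.

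### 4.2 Global Training with Averaged Codes

Choose a bounded random integer $M\ge1$ with $a=\mathbb E[1-1/M]>0$, and set

$$\Lambda=\tau/a,\qquad s=(\beta+8c)/\Lambda .$$

For $\theta=(g,\pi)$ and a law $\rho$ on codes, write $\bar g(\rho)=\sum_u\rho(u)g(u)$ and $V(\rho)=\sum_u\rho(u)\|g(u)-\bar g(\rho)\|^2$. For $t\ge0$, define

$$F_t(x,\rho)=\sum_u\rho(u)\|x-g(u)\|^2-tV(\rho)+\Lambda\,{\rm KL}(\rho\|\pi),\qquad \Psi_t^\theta(x)=\min_\rho F_t(x,\rho). \tag{3}$$

This is a strictly convex program in $\rho$. Its *visible version* replaces $\|x-g(u)\|^2$ by $\ell^{\rm vis}(x,g(u))$ and leaves the other terms unchanged.

The server chooses $\hat\theta$ to minimize $\mathbb E_{\widetilde{\mathcal D}}\Psi_s^\theta$ over $\Theta$, up to error $\eta$. On a real input $v$, the model $\widehat{\mathsf M}$ computes the minimizer $\hat\rho$ of the visible version of $F_s$. It draws $M$, then independent codes $U_1,\dots,U_M\sim\hat\rho$, and outputs $\frac1M\sum_jg(U_j)$. Its prior draws $M$ and then independent codes from $\pi$. Hence

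$$\mathcal I(\widehat{\mathsf M})=\mathbb EM\cdot\mathbb E\,{\rm KL}(\hat\rho\|\pi).$$

Part 1 of Theorem 3.2 uses $M\in\{1,2\}$ with $\Pr(M=2)=2\tau/(\lambda+2\tau)$. When $\lambda\gg\tau$, the second code is rarely drawn. Part 2 uses $M=k+1$.

## 5 Sharpness

We first show that the coefficient in Theorem 3.2 and the threshold in Theorem 3.3 cannot be improved.

**Theorem 5.1. (No Server Pays Less).** *Fix $\beta$, $p$, $N$ and $b>0$. For infinitely many $d$ there is a family $\Theta$ with the following property. For every possibly randomized rule that maps the uploaded generators to a predictor of any kind, there is a federation whose generators minimize (1) and for which:*

1. *the expected risk of the rule exceeds that of a $\Theta$-model of rate at most $b$ by at least $\beta b/(1+2\beta b)$;*
2. *${\rm TV}(\mathcal D^\gamma,\widetilde{\mathcal D}^\gamma)\ge1-128/(\beta\gamma^2)-32/\gamma$ for every $\gamma>0$.*

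Together with (2), this shows that the worst-case excess risk of the best server is $(1+o(1))\beta b$, as $d\to\infty$ and then $\beta b\to0$.

We next examine *plain retraining*, which minimizes the masked loss on synthetic data, as the refinement step of FedMAGE aims to do. For a codebook $g$, that is, a finite list of points of $\mathcal X$, let $\mathcal R_P^*(g)$ be its least masked risk on $P$ over all encoders. Let $\hat g$ minimize $\mathcal R^*_{\widetilde{\mathcal D}}$ over codebooks with $L$ words. We grant it the best encoder for real data and compare it with the best $K$-word model:

$$\mathcal E=\mathcal R^*_{\mathcal D}(\hat g)-\min_{|g|=K}\mathcal R^*_{\mathcal D}(g).$$

**Theorem 5.2. (A Threshold at Twice the Code Length).** *Let the generators be $0$-stable, and let $o(1)$ refer to $d\to\infty$ with $\beta,p,K,L$ fixed.*

1. *If $L\ge K$, then $\mathcal E\le2\sqrt{\beta\log K}+o(1)$.*
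2. *If $L\ge K(K+1)/2$, then $\mathcal E\le2\beta\log K+o(1)$.*
3. *If $K\le L\le\beta K(K-1)/40$, then for infinitely many $d$ there is a federation with optimal generators on which every choice of $\hat g$ has $\mathcal E\ge\sqrt\beta/16-o(1)$.*

When $\log K\ll\beta^{-1/2}$, plain retraining thus needs $2\log K-O(\log(2/\beta))$ nats to attain the faster rate, and $2\log K$ nats suffice.

## 6 Conclusion

Optimizing a VAE objective makes its samples suitable for federated masked pretraining under arbitrary heterogeneity. In high dimension, the worst-case price is $\beta$ per nat of the target representation, and attaining it requires a small change to the server's training. With input noise, the transfer holds for every network. These results suggest judging a client generator by its KL weight and by how much its objective can still be improved. Neither guarantee depends on how closely its samples resemble the data.

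## A Appendix

### A.1 Scope and Limitations

**Optimization.** The errors $\varepsilon$ and $\eta$ are explicit, but we do not bound the time needed to make them small. In particular, we do not show that FedMAGE's fixed Gaussian architecture reaches a small $\varepsilon$. Program (3) is convex, but it ranges over the whole latent set.

**Setting.** Pixels are bounded and masked independently, so FedMAGE's unbounded data model is not a special case. We make no privacy claim and report no experiments.

**Constants.** The term $30c$ is not optimized, and our lower bounds concern the regime in which $\beta$ dominates it. We do not know whether the factor $2$ in Theorem 3.2(1) can be reduced for general $\lambda$.

### A.2 Theoretical Analysis

We use three standard facts (Boucheron et al., 2013).

- *Hoeffding's lemma:* a centered variable $S$ with range of length $R$ satisfies $\log\mathbb Ee^{tS}\le t^2R^2/8$.
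- *The entropy inequality:* $\mathbb E_\nu f\le{\rm KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$.
- *The maximal inequality:* $L$ centered subgaussian variables with variance proxy $\sigma^2$ satisfy $\mathbb E\max_u|S_u|\le\sigma\sqrt{2\log2L}$.

Write $\hat x=m\odot x/q$. This is a function of $v$ with mean $x$.

#### A.2.1 Technical Lemmas

**Lemma A.1. (Consequences of Stability).** *For an $\varepsilon$-stable generator, every branch $H$ of cost $\kappa$ and every bounded $\varphi:\mathcal X\to\mathbb R$ satisfy*

$$|\mathbb E\langle X-Y,H\rangle|\le\sqrt{(\beta\kappa+\varepsilon^2)\,\mathbb E\|H\|^2}, \tag{4}$$

$$|\mathbb E\varphi(Y)-\mathbb E_{\widetilde{\mathcal D}_i}\varphi|\le\varepsilon\,(\sup\varphi-\inf\varphi)/\sqrt2. \tag{5}$$

*Proof.* Clipping does not increase the error. The branch $tH$ therefore lowers $J_i$ by at least $2t\,\mathbb E\langle X-Y,H\rangle-t^2\,\mathbb E\|H\|^2-\beta\kappa$. Maximizing over $t\in\mathbb R$ gives (4).

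Let $\Delta=\mathbb E\varphi(Y)-\mathbb E_{\widetilde{\mathcal D}_i}\varphi$ and $R=\sup\varphi-\inf\varphi$. The tilt $t\varphi$ lowers the KL term by
$$t\,\mathbb E\varphi(Y)-\log\mathbb E_{\widetilde{\mathcal D}_i}e^{t\varphi}\ge t\Delta-t^2R^2/8.$$
Maximizing over $t$ gives $2\Delta^2\le\varepsilon^2R^2$. □

When $\varepsilon=0$, take $H=\mathbb E[X\mid Z]-Y$ at zero cost in (4), and let $\varphi$ vary in (5). This gives

$$\mathbb E[X\mid Z]=Y,\qquad Y\sim\widetilde{\mathcal D}_i. \tag{6}$$

**Lemma A.2. (Mask Fluctuations).** *Fix $x,h_0\in\mathcal X$, a law $\nu_0$, and $\sigma>0$. Given the mask, let $W\sim\nu_m$, and put $\kappa=\mathbb E\,{\rm KL}(\nu_m\|\nu_0)$. For $h$ with values in $\mathcal X$ and $\star\in\{{\rm vis},{\rm mask}\}$,*

$$\big|\mathbb E\big[\ell^\star(x,h(W))-\|x-h(W)\|^2\big]\big|\le\sigma\kappa+\frac c\sigma\,\mathbb E\|h(W)-h_0\|^2. \tag{7}$$

*For $h$ with values in $\mathbb R^d$,*

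$$|\mathbb E\langle\hat x-x,h(W)\rangle|\le\sigma\kappa+\frac{\mathbb E\|h(W)\|^2}{8q^2d\,\sigma}. \tag{8}$$

*Proof.* Put $e(y)=\ell^\star(x,y)-\|x-y\|^2$. For fixed $y\in\mathcal X$, the difference $e(y)-e(h_0)$ is a sum of independent centered terms whose ranges have length at most $4|y_j-h_{0,j}|/(p_*d)$. By Hoeffding's lemma, the function
$$f(m,w)=\pm\frac{e(h(w))-e(h_0)}\sigma-\frac{c\,\|h(w)-h_0\|^2}{\sigma^2}$$
satisfies $\mathbb Ee^f\le1$ when $w\sim\nu_0$ is independent of $m$. The entropy inequality gives $\mathbb Ef(m,W)\le\kappa$. Since $\mathbb Ee(h_0)=0$, this is (7). The proof of (8) is the same, with ranges of length at most $|h_j(w)|/(qd)$. □

**Lemma A.3. (The Encoding Program).** *Fix $\theta$, $x\in\mathcal X$ and $t\ge0$, and let $\rho_x$ minimize $F_t(x,\cdot)$. For every $\rho$,*

$$F_t(x,\rho)-\Psi_t(x)=t\|\bar g(\rho)-\bar g(\rho_x)\|^2+\Lambda\,{\rm KL}(\rho\|\rho_x). \tag{9}$$

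*Consequently, for $0\le t'\le t$,*

$$F_{t-t'}(x,\rho)\ge\Psi_t(x)+t'\,\mathbb E_{U\sim\rho}\|g(U)-\bar g(\rho_x)\|^2+\Lambda\,{\rm KL}(\rho\|\rho_x). \tag{10}$$

*If $t\ge4c/\Lambda$ and $\hat\rho$ minimizes the visible version of $F_t$, then*

$$\mathbb E_m\big[F_t(x,\hat\rho)-\Psi_t(x)\big]\le\frac{4c}\Lambda\,\mathbb E_mV(\hat\rho). \tag{11}$$

*Proof.* The function $F_t(x,\cdot)$ is a linear term plus $t\|\bar g(\rho)\|^2+\Lambda\sum_u\rho(u)\log\rho(u)$. It is strictly convex. Its minimizer is interior, because the entropy has infinite slope at the boundary. The gradient along the simplex therefore vanishes at $\rho_x$, and expanding around $\rho_x$ gives (9). Adding $t'V(\rho)$ to both sides and using $t\ge t'$ gives (10).

Let $B=F_t(x,\hat\rho)-\Psi_t(x)$ and $e_u=\ell^{\rm vis}(x,g(u))-\|x-g(u)\|^2$. Optimality of $\hat\rho$ gives $B\le\sum_u(\rho_x(u)-\hat\rho(u))e_u$, and the part involving $\rho_x$ has mean zero. Apply (7) with $\nu_0=\rho_x$, $h_0=\bar g(\rho_x)$ and $\sigma=\Lambda/2$:
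$$\mathbb EB\le\frac\Lambda2\,\mathbb E\,{\rm KL}(\hat\rho\|\rho_x)+\frac{2c}\Lambda\,\mathbb E\big[\|\bar g(\hat\rho)-\bar g(\rho_x)\|^2+V(\hat\rho)\big]\le\frac12\mathbb EB+\frac{2c}\Lambda\,\mathbb EV(\hat\rho).$$
The last step uses (9) and $t\ge4c/\Lambda$. Rearranging gives (11). □

**Lemma A.4. (Finite Codebooks).** *Let $g$ have $L$ words, and let $D_P(g)=\mathbb E_P\min_u\|X-g(u)\|^2$ for a distribution $P$ on $\mathcal X$. For $0<\gamma\le\infty$, consider the rule that selects the word nearest to $m\odot(X+\xi_\gamma)/q$. Its expected full squared error and its masked risk are both at most*
$$D_P(g)+O\big(p_*^{-1}\sqrt{(1/d+1/\gamma)\log2L}\big).$$
*Moreover, $|\mathcal R_P^*(g)-D_P(g)|=O\big(p_*^{-1}\sqrt{\log(2L)/d}\big)$.*

*Proof.* Fix $x$ and put $w=m\odot(x+\xi_\gamma)/q$. The full error of the selected word exceeds the minimum by at most $4\max_u|\langle w-x,g(u)\rangle|$. These inner products are centered and subgaussian with variance proxy $(1/d+1/\gamma)/q^2$. Each difference $\ell^{\rm mask}(x,g(u))-\|x-g(u)\|^2$ is centered and subgaussian with proxy $4/(p^2d)$. The maximal inequality, applied to both families, proves the first claim. Taking $\gamma=\infty$ bounds $\mathcal R_P^*(g)$ from above, and the second family alone bounds it from below. □

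**Lemma A.5. (Smooth Tests).** *Let every generator be $\varepsilon$-stable, and let $\mathcal X'=[-1/q,1/q]^d$.*

1. *Suppose $\varphi$ is $C^1$, its gradient has at most linear growth, and $\mathbb E\|\nabla\varphi(x+\xi_\gamma)\|^2\le1$ on $\mathcal X'$. Then $|\mathbb E_{\mathcal D^\gamma}\varphi-\mathbb E_{\widetilde{\mathcal D}^\gamma}\varphi|\le\delta(\gamma)$.*
2. *Suppose $\varphi$ is measurable, has at most linear growth, and ${\rm Var}\,\varphi(x+\xi_\gamma)\le1$ on $\mathcal X'$. Then the same difference is at most $2\sqrt\gamma\,\delta(\gamma)$.*

*Gradients are taken with respect to the per-pixel inner product.*

*Proof.* It suffices to treat one client.

*Part 1.* Put $f(x)=\mathbb E\varphi(x+\xi_\gamma)$. For $t\in[0,1]$, let $S_t=(1-t)Y+t\hat X\in\mathcal X'$, $U_t=S_t+\xi_\gamma$ and $H_t=\nabla\varphi(U_t)$. Then
$$\mathbb Ef(\hat X)-\mathbb Ef(Y)=\int_0^1\Big(\mathbb E\langle X-Y,H_t\rangle+\mathbb E\langle\hat X-X,H_t\rangle\Big)dt.$$
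With the law of $\xi_\gamma$ as prior, $U_t$ is a branch latent of cost $\frac\gamma2\mathbb E\|S_t\|^2\le\gamma/(2q)$. Also $\mathbb E\|H_t\|^2\le1$. By (4), the first term in the integrand is at most $\sqrt{\beta\gamma/(2q)}+\varepsilon$ in absolute value.

For the second term, condition on $X$ and apply (8). Given $(X,m)$, the law of $U_t$ is a mixture over $Z$, so convexity bounds its expected divergence from the prior by $\gamma/(2q)$. Averaging over $X$ and optimizing $\sigma$ gives the bound $\sqrt{\gamma/(4q^3d)}$. The path $(1-t)X+t\hat X$ gives the same bound for $|\mathbb Ef(\hat X)-\mathbb Ef(X)|$.

Finally, $f$ is $1$-Lipschitz on $\mathcal X$, which has diameter $2$. By (5), $|\mathbb Ef(Y)-\mathbb E_{\widetilde{\mathcal D}_i}f|\le\sqrt2\varepsilon$. The total is at most
$$\sqrt{\gamma/q}\,\Big(\sqrt{\beta/2}+\sqrt{1/(q^2d)}\Big)+(1+\sqrt2)\varepsilon\le\delta(\gamma),$$
since $\beta\le\tau$ and $1/(q^2d)\le\tau/60$.

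*Part 2.* Let $\varphi_1(w)=\mathbb E\varphi(w+\xi_{2\gamma})$. For a unit vector $h$, differentiating the Gaussian density gives
$$\langle\nabla\varphi_1(w),h\rangle=2\gamma\,\mathbb E\big[\langle\xi_{2\gamma},h\rangle\,\varphi(w+\xi_{2\gamma})\big].$$
Hence $\|\nabla\varphi_1(w)\|^2\le2\gamma\,{\rm Var}\,\varphi(w+\xi_{2\gamma})$. Two independent copies of $\xi_{2\gamma}$ sum to a copy of $\xi_\gamma$. The law of total variance then gives $\mathbb E\|\nabla\varphi_1(x+\xi_{2\gamma})\|^2\le2\gamma$ on $\mathcal X'$. Part 1 at level $2\gamma$ bounds the difference by $\sqrt{2\gamma}\,\delta(2\gamma)\le2\sqrt\gamma\,\delta(\gamma)$. □

**Lemma A.6. (Optimal Generators Discard Weak Factors).** *Let $X=y+\sum_tS_th_t\in\mathcal X$, where the $S_t$ are independent uniform signs and the $h_t$ are orthogonal with $\|h_t\|^2\le\beta/2$. Then the constant generator $y$ minimizes (1).*

*Proof.* A sign with mean $\alpha$ has divergence
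$$k(\alpha)=\sum_{j\ge1}\frac{\alpha^{2j}}{2j(2j-1)}\ge\frac{\alpha^2}2$$
from a uniform sign. Hence $\mathbb E(\mathbb E[S_t\mid Z])^2\le2I(S_t;Z)$, and every generator satisfies
$$\mathbb E\|X-Y\|^2\ge\mathbb E\|X-y\|^2-\sum_t\|h_t\|^2\,\mathbb E(\mathbb E[S_t\mid Z])^2\ge\mathbb E\|X-y\|^2-\beta\sum_tI(S_t;Z).$$
Independence and data processing give $\sum_tI(S_t;Z)\le I(v;Z)\le\mathbb E\,{\rm KL}(Q_i\|\Pi_i)$. Thus $J_i\ge\mathbb E\|X-y\|^2$, which the constant generator attains. □

#### A.2.2 Upper Bounds

**Proof of Theorem 3.2.** Put $t_0=4c/\Lambda$, so that $s=2t_0+\beta/\Lambda$ and $a=s+22c/\Lambda$. Steps 1–3 hold for each $\theta\in\Theta$.

*Step 1: Centralized encoders.* Fix $x$ and any encoder $Q$, and let $\rho_x$ minimize $F_{t_0}(x,\cdot)$. By (7) with $\sigma=\Lambda$,
$$\mathbb E\big[\ell^{\rm mask}(x,g(U))+\Lambda\,{\rm KL}(Q\|\pi)\big]\ge\mathbb E\Big[F_0(x,Q)-\Lambda\,{\rm KL}(Q\|\rho_x)-\frac c\Lambda\|g(U)-\bar g(\rho_x)\|^2\Big].$$
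By (10) with $t=t'=t_0$, the right side is at least $\Psi_{t_0}(x)$. Therefore

$${\rm OPT}(\Lambda)\ge\inf_\theta\mathbb E_{\mathcal D}\Psi^\theta_{t_0}. \tag{12}$$

*Step 2: Real and synthetic losses.* Write $\psi_t(x)=\Psi_t(x)-\|x\|^2$, and fix a client. For all $t$ and $\rho$,

$$F_t(X,\rho)-\|X\|^2=F_t(Y,\rho)-\|Y\|^2-2\langle X-Y,\bar g(\rho)\rangle. \tag{13}$$

Let $\rho_Y$ minimize $F_s(Y,\cdot)$. The correction $\bar g(\rho_Y)$ has zero cost and norm at most $1$, so (4) gives

$$|\mathbb E\langle X-Y,\bar g(\rho_Y)\rangle|\le\varepsilon. \tag{14}$$

Taking $t=s$ and $\rho=\rho_Y$ in (13) yields $\mathbb E\psi_s(X)\le\mathbb E\psi_s(Y)+2\varepsilon$.

For the other direction, let $\rho'$ minimize the visible version of $F_{t_0}$, using the same view $v$ as the generator. By (11), $\mathbb E\Psi_{t_0}(X)\ge\mathbb EF_{2t_0}(X,\rho')$. Consider the branch with latent $U\sim\rho'$, prior $\rho_Y$, and correction $H=g(U)-\bar g(\rho_Y)$. Its cost is $\kappa=\mathbb E\,{\rm KL}(\rho'\|\rho_Y)$. Apply (13), then (10) at $Y$ with $t=s$ and $t'=\beta/\Lambda$, and then (14):
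$$\mathbb E\psi_{t_0}(X)\ge\mathbb E\psi_s(Y)+\frac\beta\Lambda\mathbb E\|H\|^2+\Lambda\kappa-2\,\mathbb E\langle X-Y,H\rangle-2\varepsilon .$$
Since $\|H\|\le2$, inequality (4) gives
$$2\,\mathbb E\langle X-Y,H\rangle\le2\sqrt{\beta\kappa\,\mathbb E\|H\|^2}+4\varepsilon\le\frac\beta\Lambda\mathbb E\|H\|^2+\Lambda\kappa+4\varepsilon .$$
Hence $\mathbb E\psi_s(Y)\le\mathbb E\psi_{t_0}(X)+6\varepsilon$.

The function $\psi_s$ is a minimum of $2$-Lipschitz affine functions, so its range on $\mathcal X$ has length at most $4$. By (5), replacing the law of $Y$ by $\widetilde{\mathcal D}_i$ costs at most $3\varepsilon$. Averaging over clients gives

$$\mathbb E_{\mathcal D}\psi_s-5\varepsilon\le\mathbb E_{\widetilde{\mathcal D}}\psi_s\le\mathbb E_{\mathcal D}\psi_{t_0}+9\varepsilon. \tag{15}$$

*Step 3: Prediction from visible pixels.* Fix $x$. Let $\rho_x$ minimize $F_s(x,\cdot)$, let $\hat\rho$ minimize its visible version, and put $B=F_s(x,\hat\rho)-\Psi_s(x)$. Let $e_k$ be the expected masked loss minus the expected full loss of the average of $k$ independent codes from $\hat\rho$.

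For $k\in\{1,2\}$, apply (7) with $\nu_m=\hat\rho^{\otimes k}$, $\nu_0=\rho_x^{\otimes k}$, $h_0=\bar g(\rho_x)$ and $\sigma=\Lambda/2$. With (9) and (11), this gives
$$|e_k|\le\Lambda\,\mathbb E\,{\rm KL}(\hat\rho\|\rho_x)+\frac{2c}\Lambda\mathbb E\big[\|\bar g(\hat\rho)-\bar g(\rho_x)\|^2+V(\hat\rho)\big]\le\mathbb EB+\frac{2c}\Lambda\mathbb EV(\hat\rho)\le\frac{6c}\Lambda\mathbb EV(\hat\rho).$$
Both losses are quadratic, so $e_k$ is affine in $1/k$. Hence $\mathbb Ee_M=(1-2a)e_1+2ae_2\le\frac{18c}\Lambda\mathbb EV(\hat\rho)$.

Given the mask, the expected full loss of the averaged output is $\sum_u\hat\rho(u)\|x-g(u)\|^2-aV(\hat\rho)$. The expected masked loss plus $\Lambda\,\mathbb E\,{\rm KL}(\hat\rho\|\pi)$ is therefore at most
$$\Psi_s(x)+\mathbb EB-(a-s)\,\mathbb EV(\hat\rho)+\frac{18c}\Lambda\mathbb EV(\hat\rho)\le\Psi_s(x).$$
The last step uses (11) and $a-s=22c/\Lambda$.

*Step 4: Conclusion.* The function $\Psi_s-\psi_s$ does not depend on $\theta$, so $\hat\theta$ also minimizes $\mathbb E_{\widetilde{\mathcal D}}\psi_s^\theta$ up to $\eta$. Step 3, followed by (15) and (12), gives
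$$\mathcal R(\widehat{\mathsf M})+\frac\Lambda{\mathbb EM}\,\mathcal I(\widehat{\mathsf M})\le\mathbb E_{\mathcal D}\Psi_s^{\hat\theta}\le{\rm OPT}(\Lambda)+14\varepsilon+\eta .$$
In part 1, $\Lambda=\lambda+2\tau$ and $\mathbb EM=1+2\tau/\Lambda$, so $\Lambda/\mathbb EM\ge\Lambda-2\tau=\lambda$. In part 2, $\Lambda=\tau+\tau/k$ and $\Lambda/\mathbb EM=\tau/k$. □

**Proof of Theorem 3.3.** Lemma A.5(1) applies to smooth $1$-Lipschitz functions, so Kantorovich duality gives the bound on $W_1$. Lemma A.5(2), applied to twice the indicator of a set, gives the bound on total variation.

For part 2, write $\Phi_j=\Phi(m,m\odot w)_j$ and define
$$A(w)=\mathbb E_m\frac1{pd}\sum_j(1-m_j)\Phi_j^2\in[0,1],\qquad B_j(w)=\frac1p\,\mathbb E_m[(1-m_j)\Phi_j]\in[-1,1].$$
Then $\mathcal R_P^\gamma(\Phi)=\mathbb E_P\big[\|X\|^2+A(X+\xi_\gamma)-2\langle B(X+\xi_\gamma),X\rangle\big]$.

Let $\xi,\xi'$ be independent copies of $\xi_{2\gamma}$, and put
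$$\varphi(w)=\mathbb E\big[A(w+\xi')-2\langle B(w+\xi'),w-\xi'\rangle\big].$$
The vectors $\xi+\xi'$ and $\xi-\xi'$ are independent copies of $\xi_\gamma$. Hence $\mathbb E_{P^{2\gamma}}\varphi=\mathcal R_P^\gamma(\Phi)-\mathbb E_P\|X\|^2$. For $x\in\mathcal X'$, this independence and Jensen's inequality give
$${\rm Var}\,\varphi(x+\xi)\le\Big(\frac12+\frac2q\Big)^2+\frac4\gamma\le\frac{16}{q^2}.$$
Lemma A.5(2) at level $2\gamma$ now bounds the required difference by $\frac4q\cdot2\sqrt{2\gamma}\,\delta(2\gamma)\le\frac{16}q\sqrt\gamma\,\delta(\gamma)$. □

**Proof of Corollary 3.4.** Fix a client and let $T=\mathbb E[X\mid v]=\mathbb E[X\mid v,Z]$. By (6), the difference of second moments is
$$\mathbb E\langle X-Y,h\rangle^2=\mathbb E\langle X-T,h\rangle^2+S,\qquad S=\mathbb E\langle T-Y,h\rangle^2.$$
The first term is at most $\mathbb E\langle X-\hat X,h\rangle^2\le p/(qd)$. For the second, use the branch $U\sim\mathcal N(t\langle T-Y,h\rangle,1)$ with a standard normal prior and $H=Uh$. Its cost is $t^2S/2$, so (4) reads $t^2S^2\le(\beta t^2S/2)(1+t^2S)$. Letting $t\to0$ gives $S\le\beta/2$. Average over clients. □

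#### A.2.3 Sharpness Results

**Proof of Theorem 5.1.** Let $n=\lfloor2/\beta\rfloor>1/\beta$ and $A=\sqrt{\beta n/2}$, so that $\frac12<A^2\le1$. Let $d$ be a multiple of $n$, and split the pixels into $n$ equal blocks. For $w\in\{\pm1\}^d$, let $w^{(t)}$ equal $w$ on block $t$ and zero elsewhere. Give every client the law of
$$X=A\sum_{t=1}^nS_tw^{(t)},$$
with independent uniform signs $S_t$. Since $\|Aw^{(t)}\|^2=\beta/2$, Lemma A.6 shows that the zero generator is optimal for every $w$. Let all clients upload it.

*Part 1.* The server's output does not depend on $w$. If $w$ is uniform, the pixels of $X$ are independent and uniform on $\{\pm A\}$, so every predictor has masked risk at least $A^2$. Hence the rule has expected risk at least $A^2$ for some fixed $w$.

Put $\alpha=\sqrt{2b/(n+2b)}$. Let $\Theta$ consist of the decoders $g_w(u)=A\alpha\sum_tu_tw^{(t)}$ on $\{\pm1\}^n$, one for each $w$, with the uniform prior. An encoder for $g_w$ can read $S_t$ whenever block $t$ has a visible pixel. In that case it draws $U_t$ with mean $\alpha S_t$, and otherwise it draws $U_t$ uniformly, independently across blocks. Its rate is at most
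$$n\,k(\alpha)\le\frac{n\alpha^2}{2(1-\alpha^2)}=b.$$
Its masked risk is $A^2-A^2\alpha^2(1-2p^{d/n-1})$. As $d\to\infty$, its advantage over $A^2$ tends to $\beta b/(1+2b/n)$, which is strictly larger than $\beta b/(1+2\beta b)$.

*Part 2.* The vectors $\sqrt n\,w^{(t)}$ are orthonormal. Under $\widetilde{\mathcal D}^\gamma$, the statistic $\gamma n\sum_t\langle\cdot,w^{(t)}\rangle^2$ is chi-squared, with mean $n$ and variance $2n$. Under $\mathcal D^\gamma$ it is noncentral chi-squared, with mean $n+\gamma A^2$ and variance $2n+4\gamma A^2$. Threshold it midway between the means. By Chebyshev's inequality, the two error probabilities sum to at most
$$\frac{16n}{\gamma^2A^4}+\frac{16}{\gamma A^2}\le\frac{128}{\beta\gamma^2}+\frac{32}\gamma .\qquad\square$$

**Proof of Theorem 5.2.** By Lemma A.4, we may replace $\mathcal R_P^*$ by $D_P$ at a cost of $o(1)$. In particular, $\hat g$ minimizes $D_{\widetilde{\mathcal D}}$ up to $o(1)$.

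*Parts 1 and 2.* Choose a client uniformly and include its index in $Z$. By (6), $C_0=\mathbb E\|X-Y\|^2$. Encoding $X$ by the word nearest to $Y$ gives
$$D_{\mathcal D}(\hat g)\le C_0+D_{\widetilde{\mathcal D}}(\hat g).$$

Let $g$ have $K$ words, and let $U$ index the word nearest to $\hat X$. Put $H=g(U)-\mathbb E[g(U)\mid Z]$ and $V=\mathbb E\|H\|^2\le1$. With the uniform prior, this branch costs $\log K$. Apply (4) on each client and average using Cauchy–Schwarz. With (6) and Lemma A.4, this gives
$$D_{\mathcal D}(g)+o(1)\ge\mathbb E\|X-g(U)\|^2\ge C_0+\mathbb E\|Y-g(U)\|^2-2\sqrt{\beta V\log K}.$$
If $L\ge K$, then $D_{\widetilde{\mathcal D}}(\hat g)\le\mathbb E\|Y-g(U)\|^2+o(1)$, which proves part 1.

If $L\ge K(K+1)/2$, the server could use all midpoints $(g(u)+g(u'))/2$. Averaging two conditionally independent copies of $g(U)$ given $Z$ shows that
$$D_{\widetilde{\mathcal D}}(\hat g)\le\mathbb E\|Y-g(U)\|^2-V/2+o(1).$$
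Since $2\sqrt{\beta V\log K}-V/2\le2\beta\log K$, part 2 follows.

*Part 3: Construction.* Put $\omega=\sqrt\beta$ and $E=\binom K2$. The hypothesis gives $L\le\beta E/20$ and $4/K\le\beta$. Let $d\ge K+L$ be a power of two. Choose orthonormal sign vectors $\mathbf a_1,\dots,\mathbf a_K,\mathbf b_1,\dots,\mathbf b_L$ among the rows of a Hadamard matrix.

There is one client for each pair $(e,l)$, where $e=\{k,k'\}$ is an edge of the complete graph on $[K]$ and $l\in[L]$. Its data are uniform on the two points
$$y_{e,l}\pm\frac\omega4(\mathbf a_k-\mathbf a_{k'}),\qquad y_{e,l}=\frac14\big(\mathbf a_k+\mathbf a_{k'}+\sqrt{1+\omega}\,\mathbf b_l\big).$$
These points lie in $\mathcal X$, and the perturbation has squared norm $\beta/8$. By Lemma A.6, the constant generator $y_{e,l}$ is optimal. With these generators, $\widetilde{\mathcal D}$ is uniform on the points $y_{e,l}$.

*The synthetic optimum.* Call the points with a common $l$ a *layer*. We claim that the partition into layers is the unique optimal partition into at most $L$ clusters. Define
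$$\Gamma\big((e,l),(e',l')\big)=16\langle y_{e,l},y_{e',l'}\rangle-1-\frac\omega2=|e\cap e'|+(1+\omega)\mathbf 1[l=l']-1-\frac\omega2 .$$
Minimizing the squared error about the cluster centroids is equivalent to maximizing $\sum_CS(C)$, where
$$S(C)=\frac1{|C|}\sum_{z,z'\in C}\Gamma(z,z').$$
A full layer has $S(C)=S_0:=2(K-1)+\omega E/2>0$. It suffices to show that every other cluster has $S(C)<S_0$.

All entries of $\Gamma$ are at most $5/2$. So if $|C|\le\omega E/5$, then $S(C)\le\omega E/2<S_0$.

Now let $|C|>\omega E/5$. Entries within a layer are positive, and each row sums to $S_0$ over its layer. Pairs within layers therefore contribute at most $S_0$ to $S(C)$, with equality only if $C$ is a union of full layers.

Across layers, $\Gamma\le\mathbf 1[e=e']-\omega/2$. Let $n_1\ge n_2\ge\dots$ be the sizes of the intersections of $C$ with the layers. There are at least $|C|(|C|-n_1)/2$ unordered pairs across layers. At most $\sum_{l<l'}n_{l'}\le L(|C|-n_1)$ of them have $e=e'$. Their entries thus sum to at most
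$$(|C|-n_1)\big(L-\omega|C|/4\big).$$
Since $\omega|C|/4>\beta E/20\ge L$, this is negative whenever $C$ meets two layers. The claim follows.

*The real excess.* There are finitely many partitions, and their optimal costs do not depend on $d$. For large $d$, the nearest-word partition of $\hat g$ is therefore the partition into layers. Each layer has mass $1/L$, so the words of $\hat g$ are within $o(1)$ of the centroids
$$\mathbf c_l=\frac14\Big(\frac2K\sum_k\mathbf a_k+\sqrt{1+\omega}\,\mathbf b_l\Big).$$
Every real point $x$ satisfies
$$\|x\|^2-\min_l\|x-\mathbf c_l\|^2=\frac{1+\omega+4/K}{16},\qquad \|x\|^2-\min_k\Big\|x-\frac{1+\omega}4\mathbf a_k\Big\|^2=\frac{(1+\omega)^2}{16}.$$
The second codebook has $K$ words. Hence
$$\mathcal E\ge\frac{\omega+\omega^2-4/K}{16}-o(1)\ge\frac{\sqrt\beta}{16}-o(1).\qquad\square$$
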